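\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{Optimal Attribution of Multi-Mode LLM Watermarks: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A verifier with several watermark keys must decide which key, if any, produced a token. Zhou, Zhao, Shen and Pu showed that the best rule at a given Type I error compares the largest prior-weighted density with a uniquely determined threshold. Their proof inverts the densities, computes the null distribution of the score, and optimizes the label and the rejection region in turn. We prove the full theorem in three short paragraphs without these steps. The threshold exists because the score has no atoms, and it is unique because the range of the score has no gaps. The rule is optimal because it picks the largest score once the threshold is counted as the score of the null decision. We also shorten the proof of their bound on the loss from estimated inputs.
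\end{abstract}

\begin{IEEEkeywords}
Watermarking, multi-mode attribution, Neyman--Pearson lemma, slippage tests.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{A}{watermark} ties the output of a large language model (LLM) to a secret key \cite{kirchenbauer2023,aaronson2023}. For the Gumbel-max scheme \cite{aaronson2023}, the evidence in a token is summarized by a pivot, which is uniform without the watermark and tends to be large with it \cite{li2025}. With $K$ keys, called modes, each token has $K$ pivots, and the verifier either names a mode or declares the token unwatermarked.

Zhou, Zhao, Shen and Pu \cite{zhou2026} asked which rule is most likely to name the correct mode at a prescribed Type I error. Their main result, \cite[Theorem~1]{zhou2026}, concerns the rule that thresholds the largest prior-weighted density. It makes three claims: some positive threshold attains the prescribed error exactly, only one threshold does so, and the resulting rule is optimal. They derive the first two claims from a product formula for the null cumulative distribution function (CDF) of the score. For the third, they optimize the label on a fixed region and then optimize the region by the bathtub principle.

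The problem has classical roots. Deciding which one of several populations, if any, has departed from a common law is a slippage problem \cite{paulson1952}, a setting to which Hall and Kud\^o \cite{hall1968} extended the Neyman--Pearson lemma \cite{neyman1933}. The closest earlier proof that we know is due to Moustakides \cite[Theorem~1]{moustakides2009}, who treats general densities with a Lagrange multiplier. His test may randomize at the threshold, as does the binary test in the recent matching proof of Tabri \cite{tabri2026}. Neither result gives a unique threshold that is exact without randomization.

In this paper, we prove all three claims without computing the distribution of the score. Our contributions are the following:
\begin{itemize}
\item We prove \cite[Theorem~1]{zhou2026} under its original conditions, from the intermediate value theorem and one pointwise inequality. Strict monotonicity of the densities is used once, for existence, and their continuity is used once, for uniqueness.
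\item We shorten the proof of the loss bound in \cite[Proposition~1]{zhou2026}, and replace its total variation term by a distance that is never larger.
\end{itemize}
The tools are standard. Our pointwise inequality is the multiplier argument of \cite{moustakides2009} with its two maximizations merged. Deducing that a CDF is continuous and strictly increasing from null level sets and connectedness is also familiar; see, e.g., \cite{wu2020}. What we add is the observation that these tools suffice for the entire theorem.

Section~\ref{sec:formulation} sets up the problem. Section~\ref{sec:optimal} states the theorem and compares the proofs, Section~\ref{sec:estimation} treats estimated inputs, and Section~\ref{sec:conclusion} concludes. The complete proof of the theorem is Appendix~\ref{app:A}.

\emph{Notation:} Vectors are set in bold, and $\mathbb I\{\cdot\}$ denotes an indicator. The symbols $\Pr$ and $\mathbb E$ always refer to a point $\mathbf r$ drawn uniformly from $[0,1]^K$. We write $\lVert\cdot\rVert_1$ for the $\ell^1$ norm and $\lVert\cdot\rVert_{L^1}$ for the norm of $L^1[0,1]$. One token position is fixed throughout, so we drop the position index of \cite{zhou2026}.

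\section{Problem Formulation}
\label{sec:formulation}

\subsection{Pivot Model}

The verifier observes the pivots $\mathbf r=(r_1,\dots,r_K)$. Under the null hypothesis $\mathcal H_0$, they are independent and uniform on $[0,1]$. Under $\mathcal H_j$, $1\le j\le K$, they remain independent, but $r_j$ has density $f_j$. This is the model of \cite[Section~III]{zhou2026}. The pseudorandomness assumption of that paper enters its theorem only through this model.

A decision rule is a measurable map $\delta:[0,1]^K\to\{0,1,\dots,K\}$, where $0$ is the null decision. Its correct-label power for mode $j$ and its Type I error are
\begin{equation}
\label{eq:power}
P_j(\delta)=\mathbb E\bigl[f_j(r_j)\,\mathbb I\{\delta=j\}\bigr],\quad
P_{\mathrm I}(\delta)=\Pr(\delta\neq0).
\end{equation}

\subsection{Attribution Problem}

Let $\mathbf q=(q_1,\dots,q_K)$ be a probability vector, called the mode prior. Zero entries are allowed. The problem posed in \cite{zhou2026} is
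\begin{equation}
\label{eq:problem}
\begin{aligned}
\max_\delta\quad&W(\delta)=\sum_{j=1}^Kq_jP_j(\delta)\\
\text{s.t.}\quad&P_{\mathrm I}(\delta)\le\alpha.
\end{aligned}
\end{equation}

\section{Optimal Attribution Rule}
\label{sec:optimal}

\subsection{Statement of the Theorem}

Define the mode scores and their maximum by
\begin{equation}
\label{eq:scores}
w_j=q_jf_j(r_j),\qquad g=\max_{1\le j\le K}w_j.
\end{equation}

\begin{theorem}[Zhou, Zhao, Shen and Pu \cite{zhou2026}]
\label{thm:optimal}
Let $0<\alpha<1$, and let the densities $f_1,\dots,f_K$ be continuous and strictly increasing. There is exactly one constant $c$ for which the rule
\begin{equation}
\label{eq:rule}
\delta^\star=\begin{cases}
0,&g\le c,\\
\arg\max_{1\le j\le K}w_j,&g>c,
\end{cases}
\end{equation}
has Type I error $\Pr(g>c)=\alpha$. This constant is positive, and the resulting rule solves \eqref{eq:problem}. Ties may be broken in any measurable way.
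\end{theorem}
\begin{IEEEproof}
The proof is given in Appendix~\ref{app:A}.
\end{IEEEproof}

\subsection{Comparison with Earlier Proofs}

The calibration argument of \cite{zhou2026} inverts each $f_j$, extends the inverse to $[0,\infty)$ by clipping, and uses independence to obtain
\begin{equation}
\label{eq:product}
\Pr(g\le c)=\prod_{j:\,q_j>0}f_j^{-1}(c/q_j).
\end{equation}
Some factors can be constant near $c$, so strict increase of the product is then checked by examining the factors. Our proof needs no inverse, no clipping and no formula for the CDF. Formula \eqref{eq:product} remains useful for computing $c$, which \cite{zhou2026} also needs for its detectors.

For optimality, both earlier proofs treat labeling and detection in separate stages. In \cite{zhou2026}, the second stage compares integrals over the two set differences of the rejection regions. In \cite{moustakides2009}, the Lagrangian is bounded first over randomized labels and then over randomized tests, and both bounds are shown to be attained. We give the null decision the score $w_0=c$. Rule \eqref{eq:rule} then picks the largest of $K+1$ numbers, and one expectation finishes the proof.

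One could also join the optimality argument of \cite{moustakides2009} to the calibration argument of \cite{zhou2026}. Relative to that combination, our saving in the optimality step is small, and the main saving is the removal of \eqref{eq:product} and its analysis.

\subsection{Role of the Conditions}

Neither condition on the densities can simply be dropped, even for $K=1$. The continuous density $f_1\equiv1$ gives $\Pr(g>c)\in\{0,1\}$, so no threshold is exact. The strictly increasing density $f_1(x)=x+\mathbb I\{x>1/2\}$ gives $\Pr(g>c)=1/2$ for all $c\in[1/2,3/2]$, so uniqueness fails at $\alpha=1/2$.

Independence, on which \eqref{eq:product} rests, is not needed. Let the null law be any law on $[0,1]^K$ that has uniform marginals and gives positive mass to every nonempty open subset. Let $\mathcal H_j$ have density $f_j(r_j)$ with respect to it. Then \eqref{eq:power} and Appendix~\ref{app:A} hold as written, with $\Pr$ and $\mathbb E$ taken under this law.

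\subsection{Budget Allocation}

We return to independent pivots. The division of the Type I error among the modes found in \cite{zhou2026} also requires no inverse densities.

\begin{corollary}
\label{cor:budget}
In Theorem~\ref{thm:optimal}, let $s_j=\Pr(w_j>c)$. The rejection region is the union over $j$ of an upper tail of $r_j$ of length $s_j$, and $\prod_{j=1}^K(1-s_j)=1-\alpha$.
\end{corollary}
\begin{IEEEproof}
The region is the union of the events $\{w_j>c\}$, each of which is an upper tail because $f_j$ increases. These events are independent, and none occurs with probability $\Pr(g\le c)=1-\alpha$.
\end{IEEEproof}

\section{Effect of Estimated Inputs}
\label{sec:estimation}

The BLADE detector of \cite{zhou2026} runs rule \eqref{eq:rule} with an estimated prior and an estimated density. Its analysis there is conditional on the data behind the estimates, so we treat the estimates as fixed. For densities $f$ and $h$ on $[0,1]$, let
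\begin{equation}
\label{eq:kuiper}
V(f,h)=\sup_I\Bigl\lvert\int_I(f-h)\Bigr\rvert
\end{equation}
be the Kuiper distance \cite{kuiper1960}, where $I$ ranges over the subintervals of $[0,1]$.

\begin{proposition}
\label{prop:loss}
Under the conditions of Theorem~\ref{thm:optimal}, let $\widehat{\mathbf q}$ be a probability vector and $\widehat f$ a continuous, strictly increasing density. Let $\widehat\delta$ be the level-$\alpha$ rule \eqref{eq:rule} with the scores $\widehat q_j\widehat f(r_j)$. Then
\begin{equation}
\label{eq:loss}
0\le W(\delta^\star)-W(\widehat\delta)
\le\lVert\mathbf q-\widehat{\mathbf q}\rVert_1+\sum_{j=1}^Kq_jV(f_j,\widehat f).
\end{equation}
\end{proposition}
\begin{IEEEproof}
The proof is given in Appendix~\ref{app:B}.
\end{IEEEproof}

The integrals of $f-h$ over $I$ and over its complement sum to zero, so $V(f,h)\le\frac12\lVert f-h\rVert_{L^1}$. Substituting this into \eqref{eq:loss} gives the bound of \cite[Proposition~1]{zhou2026}. We keep the error decomposition of that paper. Its subsequent steps average each rule over the other pivots, bound the oscillation of the difference, and center it. We replace them by the fact that, along the $j$th coordinate, the two rules disagree about mode $j$ on a single interval.

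\section{Conclusion}
\label{sec:conclusion}

We have proved the optimal attribution theorem of \cite{zhou2026} without computing the null distribution of the score. Strict monotonicity rules out atoms, continuity rules out gaps, and scoring the null decision reduces optimality to a pointwise maximum. The budget allocation and the loss bound for estimated inputs follow in a few more lines.

\appendices

\section{Proof of Theorem~\ref{thm:optimal}}
\label{app:A}

\begin{IEEEproof}
\emph{Existence.} The scores are nonnegative, so $g$ is always attained by a mode with $q_j>0$. For such a mode, $w_j=c$ holds for at most one value of $r_j$, since $f_j$ is strictly increasing. Hence $\Pr(g=c)=0$ for every $c$, and $\Pr(g>c)$ is continuous in $c$. It equals $1$ at $c=0$ and tends to $0$ as $c\to\infty$, so it equals $\alpha$ at some $c>0$.

\emph{Uniqueness.} Suppose that $\Pr(g>a)=\Pr(g>b)=\alpha$ with $a<b$. Since $0<\alpha<1$, the function $g$ takes a value at most $a$ and a value above $b$. Being continuous on the cube, it also takes a value in $(a,b)$. The set $\{a<g<b\}$ is thus nonempty and open in the cube, so it has positive probability. But its probability is at most $\alpha-\alpha=0$.

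\emph{Optimality.} Put $w_0=c$. By \eqref{eq:power}, the score of the decision taken by any rule $\delta$ has mean
\[
\mathbb E[w_\delta]=W(\delta)+c\bigl(1-P_{\mathrm I}(\delta)\bigr).
\]
Rule \eqref{eq:rule} picks a largest of $w_0,\dots,w_K$, so $w_{\delta^\star}\ge w_\delta$ everywhere. If $P_{\mathrm I}(\delta)\le\alpha$, taking means gives
\[
W(\delta^\star)-W(\delta)\ge c\bigl(\alpha-P_{\mathrm I}(\delta)\bigr)\ge0.
\]
Thus $\delta^\star$ solves \eqref{eq:problem}.
\end{IEEEproof}

\section{Proof of Proposition~\ref{prop:loss}}
\label{app:B}

\begin{IEEEproof}
Let $\Delta_j=\mathbb I\{\delta^\star=j\}-\mathbb I\{\widehat\delta=j\}$. Both rules have Type I error $\alpha$. Theorem~\ref{thm:optimal} for the true inputs therefore gives the lower bound in \eqref{eq:loss}, and for the estimated inputs it gives $\sum_j\widehat q_j\mathbb E[\Delta_j\widehat f(r_j)]\le0$. Subtracting this sum from the loss $\sum_jq_j\mathbb E[\Delta_jf_j(r_j)]$, as in \cite{zhou2026}, yields
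\begin{equation}
\label{eq:split}
\begin{aligned}
W(\delta^\star)-W(\widehat\delta)\le{}&\sum_j(q_j-\widehat q_j)\,\mathbb E\bigl[\Delta_j\widehat f(r_j)\bigr]\\
&+\sum_jq_j\,\mathbb E\bigl[\Delta_j\,(f_j-\widehat f)(r_j)\bigr].
\end{aligned}
\end{equation}
The first sum is at most $\lVert\mathbf q-\widehat{\mathbf q}\rVert_1$, because $\lvert\Delta_j\rvert\le1$ and $\widehat f$ is a density.

For the second sum, fix all pivots except $r_j$. If either rule reports $j$, then its score for $j$ is positive, and raising $r_j$ strictly raises that score and changes no other. Each rule thus reports $j$ on an upper tail of $r_j$, possibly empty. Two upper tails are nested, so $\Delta_j$ is, up to sign, the indicator of an interval. Integrating over $r_j$ first gives $\mathbb E[\Delta_j\,(f_j-\widehat f)(r_j)]\le V(f_j,\widehat f)$, which proves \eqref{eq:loss}.
\end{IEEEproof}

\end{document}
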